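# Can the True Threshold Be Certified?

Claude

*Autonomous unpublished manuscript*

## Honest Bands and a Rate-Optimal Adequacy Test for Lipschitz Convex Responses under High-Dimensional Gaussian Designs

### Abstract

A threshold read from a fitted plane is useful only if it lies near the point where the true response reaches the target. With $p$ predictors this is hard to check. The crossing may be a few standard deviations from the center of the design while every observation is about $\sqrt p$ away. We study the problem for Gaussian predictors with unknown mean and covariance and a convex response, given bounds on its Lipschitz constant and on the error variance.

One scalar, the trace $q$ of the mean Hessian, bounds the pointwise error of the least-squares plane. The constants are sharp and do not depend on $p$.

The main result is a confidence band that covers every such response for all $n$ and $p$, and whose width is governed by $N=n/p$. On a fixed Mahalanobis ball, for large $N$, the width is $O(q+N^{-1/2})$. If the response is curved in $k$ unknown directions, with a Lipschitz gradient and nondegenerate mean curvature in those directions, the width is $O\{(\log N/N)^{2/(k+4)}\}$. Coverage does not rely on that structure. Both rates are optimal, so the remaining predictors cost a factor of order $p$ in sample size. Bands that are valid conditionally on the design need exponentially many observations.

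We also obtain a finite-sample test that the linear threshold is within a log-ratio tolerance $\delta$ of the true one. For a crossing at bounded distance and a gap $\Delta$ to the target, order $p/(\delta\Delta)^2$ observations suffice when $q$ is small relative to $\delta\Delta$. For small $\delta$, this order is necessary even at exactly linear responses.

## 1. Introduction

A critical exposure, a break-even combination of prices and an engineering design limit are all places where a response reaches a target. Hait (2026a) asked when the crossing of a linear approximation may be reported in place of such a threshold. That paper compares the first- and second-order crossings, reduces their ratio to one curvature index, and builds an equivalence test on it.

Two matters are left open there. The comparison is between two approximations, and reaching the true crossing requires an external bound on the third derivative. The theory also concerns one predictor, with the vector case posed as a research problem.

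In high dimension these difficulties compound. Fitting a quadratic takes order $p^2$ coefficients and still ignores the remainder. Local smoothing fails because a neighborhood of the crossing is empty unless $n$ is exponential in $p$.

We show that a qualitative assumption, convexity, removes both difficulties for Gaussian predictors, provided the Lipschitz constant and the error variance have known bounds. A convex function cannot dip in the empty center of the design without tilting across the thin shell that contains the data. The covariance between the response and the squared Mahalanobis distance measures this tilt, and it can be estimated from order $p$ observations. Applied once, the measurement certifies a linear threshold. Applied to subsamples localized along estimated directions of curvature, it gives an interval for the true threshold when the linear one is inadequate.

**Convention.** The linear threshold in this paper is the crossing of the population least-squares plane. Corollary 1 relates that plane to the tangent plane. As in Hait (2026a), a positive log ratio means that the linear crossing is too near the reference point. Concave responses are covered by a change of sign.

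**Contribution.** Under the assumptions above, we (i) find the sharp range of the true response given its linear fit and one curvature number; (ii) construct a band, valid for all $n$ and $p$, that adapts to low-rank curvature with effective sample size $n/p$; (iii) prove matching lower bounds at linear and at smooth low-rank responses; (iv) show that dropping convexity, or conditioning on the design, makes the cost exponential; and (v) derive a rate-optimal adequacy test against the true threshold.

## 2. Background and methodological context

### 2.1 Remainder bounds for thresholds

Hait (2026a, Theorem 4), Hait (2026b) and Yueksel (2026) control a true crossing through a stated bound on a Taylor remainder. Here the corresponding error bound is estimated from the data. The contrast we use is an observational relative of the center-point curvature check in response-surface designs (Box and Draper, 1987).

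### 2.2 Honest inference under shape restrictions

A confidence statement is *honest* if its coverage holds over the whole model. Over smoothness classes, honest intervals generally cannot shorten at simpler functions (Low, 1997). Convexity permits such adaptation in one dimension (Dümbgen, 2003; Cai, Low, and Xia, 2013).

The closest earlier result is that of Datta, Mukherjee, and Sen (2024). In a white-noise model of fixed dimension, their bands for convex functions adapt to smoothness and intrinsic dimension. That theory does not determine the cost of a growing ambient dimension. Inference in convex single-index models (Kuchibhotla, Patra, and Sen, 2023) takes the index structure as an assumption.

### 2.3 Borrowed tools

Estimable minorants of a convex function are central to bandit optimization (Bubeck, Eldan, and Lee, 2021; Lattimore and György, 2023). The lower inequality in Theorem 1, an averaged tangent plane, is a limiting form of that idea.

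We also use principal Hessian directions (Li, 1992), medians of block estimates (see Lugosi and Mendelson, 2019), and scale-dependent error allocation (Dümbgen and Spokoiny, 2001). The lower bounds use standard testing inequalities (Tsybakov, 2009). The cost of conditioning on the design parallels a phenomenon found by Robins and Ritov (1997).

### 2.4 Positioning of the contribution

We know of no earlier band that is honest over all convex responses with a given Lipschitz bound and is informative with a sample size proportional to the dimension. The central claim of this paper is the pair of Theorems 2 and 3, which identify $n/p$ as the effective sample size.

## 3. Framework and definitions

We observe $n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$. Throughout, $N=n/p$ and $0<\alpha\le 1/10$.

**Definition 1 (model).** The class $\mathcal M_p$ consists of the laws for which:

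- $X$ is Gaussian with mean $\mu$ and covariance $\Sigma\succ0$;
- $m(x)=\mathbb E(Y\mid X=x)$ is convex, and $|m(x)-m(x')|\le|\Sigma^{-1/2}(x-x')|$;
- $\operatorname{Var}(Y\mid X)\le1$.

The mean, covariance, response and error law are unknown. Other known bounds reduce to these by rescaling $Y$.

Let $B_r=\{x:|\Sigma^{-1/2}(x-\mu)|\le r\}$. Population quantities are written in standardized coordinates, in which $X$ is a standard Gaussian vector $Z$. The procedures do not use those coordinates.

**Definition 2 (linear fit and curvature).** Put

$$
a=\mathbb E\,m(Z),\quad g=\mathbb E\{m(Z)Z\},\quad H=\mathbb E\{m(Z)(ZZ^\top-I)\},\quad q=\operatorname{tr}H. \tag{1}
$$

The least-squares plane is $\ell(x)=a+g\cdot x$. For smooth $m$, $H$ is the mean Hessian. Write $\lambda_1\ge\dots\ge\lambda_p$ for its eigenvalues and $q_{>k}=\sum_{j>k}\lambda_j$.

**Definition 3 (thresholds).** The analyst fixes a reference point $x_0$, a target $c$, and a compact convex set $K\ni0$ of unit displacements. For continuous $f$, let

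$$
d(f)=\inf\{t\ge0:\ c\in f(x_0+tK)\},
$$

with $\inf\emptyset=\infty$. The true and linear thresholds are $d^*=d(m)$ and $d_1^*=d(\ell)$. When both are positive and finite, $\Theta=\log(d^*/d_1^*)$.

A segment $K$ gives the crossing along one direction. A ball gives the distance to the nearest crossing.

## 4. Structural theory

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. For $r\ge0$ define

$$
\Gamma(r)=\sup_{t\in\mathbb R}\frac{(r-t)\Phi(t)}{\varphi(t)}-1. \tag{2}
$$

This function is finite, continuous and increasing, with $\Gamma(0)=0$, $\Gamma(1)\approx0.317$ and $\Gamma(2)\approx2.69$.

**Theorem 1 (sharp envelope).** Let $m$ be convex and Lipschitz on $\mathbb R^p$. Then $H\succeq0$ and

$$
\ell(x)-q\ \le\ m(x)\ \le\ \ell(x)+q\,\Gamma(|x|)\qquad\text{for all }x. \tag{3}
$$

For every $p$, every $(a,g,q)$ with $q\ge0$, and every $x\ne0$, each bound is attained by some convex Lipschitz function with those coefficients.

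*Proof.* See Appendix A, Proof A.1.

**Corollary 1 (tangent plane).** Under the same conditions, $a-q\le m(0)\le a$, and every subgradient of $m$ at $0$ is within $\{1+\Gamma(1)\}q$ of $g$.

*Proof.* See Appendix A, Proof A.2.

## 5. Approximation error against the true threshold

**Corollary 2 (sharp range).** Let $m$ be convex and Lipschitz, with $a<c$ and $g\ne0$. Let $x_0=0$ and let $K$ be the unit ball. Then $t_-\le d^*\le t_+$, where

$$
|g|t_-+q\,\Gamma(t_-)=c-a,\qquad |g|t_+-q=c-a. \tag{4}
$$

Both endpoints are attained by convex Lipschitz functions in every dimension.

*Proof.* See Appendix A, Proof A.3.

To pass from estimated envelopes to thresholds, consider any band $(L,U)$. Put $W_r=\sup_{B_r}(U-L)$ and

$$
\begin{aligned}
\underline d&=\inf\{t\ge0:\ L(x)\le c\le U(x)\text{ for some }x\in x_0+tK\},\\
\overline d&=\inf\{t\ge0:\ U(x')\le c\le L(x)\text{ for some }x,x'\in x_0+tK\}.
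\end{aligned} \tag{5}
$$

**Proposition 1.** Let $f$ be continuous with $L\le f\le U$. Then $\underline d\le d(f)\le\overline d$.

Suppose further that $f$ is convex with $f(x_0)<c$, or affine with $f(x_0)\ne c$. If $d(f)<\infty$, $x_0+2d(f)K\subset B_r$ and $W_r<\Delta_f:=|c-f(x_0)|$, then

$$
d(f)(1-W_r/\Delta_f)\le\underline d\le\overline d\le d(f)(1+W_r/\Delta_f). \tag{6}
$$

*Proof.* See Appendix A, Proof A.4.

## 6. Sampling theory

### 6.1 A basic band

Take a sample of size $n'$ and a level $\beta\in(0,1)$. Let $S$ be the least odd integer at least $4\log(1/\beta)$. Form $S$ disjoint blocks of size $3\nu$, where $\nu=\lfloor n'/(3S)\rfloor$. Put $\epsilon=A\sqrt{p/\nu}$, with $A$ the absolute constant of Lemma 1. If $\nu=0$ or $\epsilon>1$, return the band $(-\infty,\infty)$.

In each block, compute the sample mean $\hat\mu$ and covariance $\hat\Sigma$ of the first $\nu$ predictors, and let $\hat\rho(x)=|\hat\Sigma^{-1/2}(x-\hat\mu)|$. Arrange the other observations in $\nu$ pairs $(X_i,Y_i)$, $(X_i',Y_i')$. With $D_i=Y_i-Y_i'$ and $\bar Y=\nu^{-1}\sum_iY_i$, set

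$$
\hat g=\frac{\hat\Sigma^{-1}}{2\nu}\sum_iD_i(X_i-X_i'),\qquad
\hat q=\frac1{2\nu}\sum_iD_i\{\hat\rho(X_i)^2-\hat\rho(X_i')^2\}.
$$

Let $\hat\ell(x)=\bar Y+\hat g\cdot(x-\hat\mu)$ and $\bar q=2\{\max(\hat q,0)+\epsilon\}$. The block limits are

$$
\hat\ell-\epsilon(1+\hat\rho)-\bar q
\qquad\text{and}\qquad
\hat\ell+\epsilon(1+\hat\rho)+\bar q\,\Gamma(1+2\hat\rho). \tag{7}
$$

The *basic band* $(L,U)$ consists of their pointwise medians over the blocks.

**Lemma 1.** There are absolute constants $A,A'$ and constants $C_r$, depending only on $r$, with the following property. For every law in $\mathcal M_p$, with probability at least $1-\beta$, the basic band contains both $m$ and $\ell$ on all of $\mathbb R^p$. If $n'\ge A'p\log(e/\beta)$, then on the same event, for every $r$,

$$
W_r\le C_r\left\{q+\sqrt{p\log(e/\beta)/n'}\right\}. \tag{8}
$$

*Proof.* See Appendix A, Proof A.5.

Because $H\succeq0$, a covariance estimate that is accurate within a constant factor distorts $q$ by only a constant factor. This is why an unknown $\Sigma$ does not raise the order of the sample size.

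### 6.2 An adaptive band

Retaining observations with a probability that is a Gaussian function of $X$ produces another Gaussian design. Lemma 1 therefore applies to such a subsample, however poorly its directions of localization were chosen.

**Algorithm 1.**

1. Reserve $3\nu_0$ observations as a pilot, where $\nu_0=\lfloor n/6\rfloor$. Compute the basic band at level $\alpha/2$ from the remaining, main sample. If $\nu_0\le p$, stop.

2. Compute the mean $\tilde\mu$ and covariance $\tilde\Sigma$ of $\nu_0$ pilot predictors, and write $\tilde X=\tilde\Sigma^{-1/2}(X-\tilde\mu)$. Pair the other pilot observations and form
$$
\hat H=\frac1{2\nu_0}\sum_iT(D_i)\,(\tilde X_i\tilde X_i^\top-\tilde X_i'\tilde X_i'^\top),
$$
where $T$ clips at $\pm\sqrt N$. Let the rows of $\hat V_j$ be orthonormal eigenvectors for the $j$ largest eigenvalues of $\hat H$.

3. A *window* is a triple $(j,b,\mathbf i)$ with $1\le j\le p$, $b\in\{1,\frac12,\frac14,\dots\}$ and $\mathbf i\in\mathbb Z^j$. Its weight is
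$$
w=2^{-j-2}\,b\prod_{l=1}^j\frac1{3(1+|\mathbf i_l|)^2}.
$$
For each window with $w\ge N^{-2}$, retain each main observation independently with probability $\exp\{-|\hat V_j\tilde X-b\mathbf i|^2/(2b^2)\}$. Compute the basic band of the retained sample at level $\alpha w$.

4. Intersect all the bands.

The weights sum to at most $1/2$, so fewer than $N^2$ windows are used.

**Theorem 2 (honesty and adaptation).** For all $n$, $p$ and every law in $\mathcal M_p$, Algorithm 1 satisfies

$$
\Pr\{L(x)\le m(x)\le U(x)\text{ for all }x\in\mathbb R^p\}\ge1-\alpha.
$$

Fix $r>0$ and $0\le k\le p$. If $N\ge N_0$, each of the following bounds holds, together with coverage, with probability at least $1-2\alpha$.

(i) For every law in $\mathcal M_p$, with $\eta=q_{>k}+N^{-1/2}$,

$$
W_r\le C\max\{\eta,\eta^{1/(k+1)}\}.
$$

(ii) Suppose $k\ge1$ and $m(x)=\ell_0(x)+f(Vx)$, where $\ell_0$ is affine and $V$ has $k$ orthonormal rows. Suppose $\lambda_k\ge\lambda>0$, and that the subgradients of $f$ satisfy $|\nabla f(y)-\nabla f(y')|\le M|y-y'|^{s-1}$ for some $s\in[1,2]$. Then

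$$
W_r\le C\left(\frac{\log N}{N}\right)^{s/(k+2s)}.
$$

The constants $C,N_0$ depend only on $(k,r,\alpha)$, and in (ii) also on $(\lambda,M)$. They do not depend on $n$ or $p$.

*Proof.* See Appendix A, Proof A.6.

The algorithm uses none of $r,k,V,\lambda,M,s$. The subgradient condition holds automatically with $s=1$ and $M=2$, so part (ii) includes responses with corners.

### 6.3 Optimality

For the lower bounds, take the known design $N(0,I_p)$ and independent standard normal errors. Call a band honest if it covers each convex 1-Lipschitz response on $B_r$ with probability at least $1-\alpha$. Define honest intervals for $d^*$ in the same way.

**Theorem 3 (the factor $p$ is necessary).** Let the true response $m_0$ be convex and $\frac12$-Lipschitz. If $N\ge N_0$, each of the following holds with probability at least $1-3\alpha$.

(i) Any given honest band has $W_r\ge\kappa N^{-1/2}$.

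(ii) Suppose $m_0(x)=f(x_1,\dots,x_k)$ with $1\le k<p$, and $f$ is $C^2$ with positive definite Hessian near some $y_0$ with $|y_0|<r$. Then any given honest band has

$$
W_r\ge\kappa(\log N/N)^{2/(k+4)}.
$$

(iii) In (ii), let $x_0=0$, let $K$ be the segment from $0$ to the first coordinate vector $e_1$, and suppose $f(0)<c$ and $y_0=d^*e_1$. Then any given honest interval for $d^*$ has length at least $\kappa N^{-2/(k+4)}$.

The constants $\kappa>0$ and $N_0$ depend only on $\alpha$ in (i), and on $(f,y_0,r,\alpha)$ in (ii) and (iii).

*Proof.* See Appendix A, Proof A.7.

These bounds hold at the stated response itself, even if its directions of curvature are revealed. For fixed $p$, the rate in (ii) is the usual $k$-dimensional one. Theorems 2 and 3 show that, uniformly in $p$, the correct rate is obtained by replacing $n$ with $n/p$.

### 6.4 Three exponential barriers

**Theorem 4.** Use the design and errors of Section 6.3, and let $n\le2^{p/5}$. Each conclusion below holds with probability at least $1-2\alpha-2^{1-p/10}$.

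(i) *Conditioning.* Suppose a band is honest conditionally on every value of $(X_1,\dots,X_n)$. Then $U(0)-L(0)\ge\sqrt p/4$ under each convex $\frac12$-Lipschitz response.

(ii) *No convexity.* The same conclusion holds for a band with unconditional coverage $1-\alpha$ over all 1-Lipschitz responses.

(iii) *Diffuse curvature.* Let $k\ge0$, $p\ge5k$ and $0<\theta\le1$. There is a convex 1-Lipschitz response with $q_{>k}\le C_k\theta^{k+1}$ under which any given honest band has $U(0)-L(0)\ge\theta/2$.

*Proof.* See Appendix A, Proof A.8.

By part (iii), the term $q_{>k}^{1/(k+1)}$ in Theorem 2(i) cannot be improved at subexponential sample sizes.

## 7. Threshold and adequacy inference

**The true threshold.** Apply (5) to Algorithm 1. By Theorem 2 and Proposition 1, the interval $[\underline d,\overline d]$ covers $d^*$ with probability at least $1-\alpha$ throughout $\mathcal M_p$. This includes tangency, zero slope and the absence of a crossing, where the interval may be unbounded.

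If $m(x_0)<c$ and $x_0+2d^*K\subset B_r$, inequality (6) bounds its relative length by $2W_r/\{c-m(x_0)\}$, once the band covers $m$ and $W_r<c-m(x_0)$. In the setting of Theorem 3(iii), with a Lipschitz gradient, this is optimal up to a logarithmic factor.

**First-order adequacy.** Fix $\delta\in(0,1]$. Apply (5) to the basic band computed from all $n$ observations at level $\alpha$. Affirm adequacy if

$$
\overline d<e^\delta\,\underline d. \tag{9}
$$

**Theorem 5.** Let $\Delta=|c-\ell(x_0)|$. There are positive constants $C,\kappa,\delta_0$, depending only on $(r,\alpha)$, such that the following hold.

(i) For every law in $\mathcal M_p$ under which $|\Theta|\ge\delta$ or $\Theta$ is undefined, test (9) affirms adequacy with probability at most $\alpha$.

(ii) For a law in $\mathcal M_p$ with $0<d_1^*<\infty$ and $x_0+2d_1^*K\subset B_r$, it affirms adequacy with probability at least $1-\alpha$ whenever

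$$
q\le\kappa\,\delta\Delta\qquad\text{and}\qquad n\ge\frac{Cp}{(\delta\Delta)^2}.
$$

(iii) Use the design and errors of Section 6.3, with $x_0=0$, $K$ the unit ball and $\delta\le\delta_0$. Let the response be affine, with $a<c$, $|g|\le\frac12$ and $2d_1^*\le r$. Any test that satisfies (i) and has power at least $1-\alpha$ at this response needs $n\ge\kappa p/(\delta\Delta)^2$.

*Proof.* See Appendix A, Proof A.9.

Under these conditions, certifying the plane against every convex departure in the model takes the same order of data as estimating its slope vector to accuracy $\delta\Delta$.

## 8. Numerical illustration

Take $|g|=1$ and $q=0.05$ in Corollary 2. If $c-a=1$, the linear threshold is $1$, and the true nearest crossing lies between about $0.985$ and $1.05$. If $c-a=2$, the linear threshold is $2$, and the range is about $1.89$ to $2.05$. Both cases meet the tolerance $\delta=\log1.10$ for every convex Lipschitz response with these coefficients.

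The ranges are the same for one predictor and for one hundred. With one hundred predictors, a full quadratic has 5,151 coefficients, and an observation falls within five standard units of the center with probability below $2^{-45}$. These are population calculations and include no sampling error.

## 9. Discussion

For Lipschitz convex responses under Gaussian designs, one curvature number controls the error of a linear threshold against the truth. When that number is large but comes from a few directions, localization recovers the true threshold without assuming that the other directions are harmless. The data check those directions at a cost linear in their number.

The results have clear limits. The proofs use Gaussian predictors and known bounds on slope and noise. Theorem 4(i) shows that some use of the design law is unavoidable, but it does not identify which other laws suffice. Global convexity excludes sigmoid responses. The constant $A$ has not been calibrated for practice, and no simulation is reported. We do not prove optimality for $s<2$ in Theorem 2(ii), or for the sampling term in Theorem 2(i) when $k\ge1$. A logarithmic gap remains for threshold intervals at curved responses.

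## Appendix A. Mathematical proofs

Constants $C$ and $\kappa$ may change from line to line, with only the dependence allowed in the result being proved. Matrix norms are operator norms. For Gaussian concentration, sample covariance bounds and nets, see Vershynin (2018, Chapters 3–5).

### Proof A.1: Theorem 1

For $t>0$, the Mills ratio satisfies

$$
\frac{t}{1+t^2}<\frac{\bar\Phi(t)}{\varphi(t)}<\frac1t.
$$

Hence $\Gamma$ is finite, $\Gamma(0)=0$, and for $r>0$ the value in (2) is positive and attained. As a finite supremum of increasing affine functions, $\Gamma$ is continuous and nondecreasing on $[0,\infty)$, and attainment makes it strictly increasing.

Gaussian integration by parts gives, for each unit vector $v$,

$$
g=\mathbb E\nabla m(Z),\quad v^\top Hv=\mathbb E\{(v\cdot Z)\,\partial_vm(Z)\},\quad q=\mathbb E\{Z\cdot\nabla m(Z)\}. \tag{A1}
$$

Given the component $Z_\perp$ of $Z$ orthogonal to $v$, the middle expression is a covariance of two nondecreasing functions of $v\cdot Z$. Thus $H\succeq0$. Formula (A1) also bounds $|g|$ and $\|H\|$ by the Lipschitz constant.

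Taking expectations in $m(x)\ge m(Z)+\nabla m(Z)\cdot(x-Z)$ proves the lower bound in (3).

For the upper bound, define the normalized hinge

$$
\psi_t(u)=\frac{(u-t)_+-(u-t)\bar\Phi(t)}{\varphi(t)}-1.
$$

The function $\varphi(t)\psi_t$ is the residual of $(u-t)_+$ after Gaussian least-squares projection on $1$ and $u$. Its curvature coefficient is $\varphi(t)$, so that of $\psi_t$ is $1$.

Let $F(u)=\mathbb E\,m(uv+Z_\perp)$. Jensen's inequality gives $m(uv)\le F(u)$. The function $F$ is convex and Lipschitz, with linear fit $\ell(uv)$. The measure $dF'$ is finite and positive, and $\int\varphi\,dF'=v^\top Hv\le q$. Up to an affine function,

$$
F(u)=\int\{(u-t)_+-(-t)_+\}\,dF'(t).
$$

The integrand is bounded by $|u|$. Subtracting linear fits and using Fubini's theorem gives

$$
F(u)-\ell(uv)=\int\psi_t(u)\varphi(t)\,dF'(t).
$$

Let $u\ge0$. For $t\le u$, we have $\psi_t(u)=(u-t)\Phi(t)/\varphi(t)-1\le\Gamma(u)$. For $t>u$, we have $\psi_t(u)\le t\bar\Phi(t)/\varphi(t)-1<0$. The upper bound follows.

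Finally, $\ell(x)+q\psi_t(v\cdot x)$ has coefficients $(a,g,q)$. At $x=uv$ with $u>0$, it attains the lower bound when $t=u$, and the upper bound when $t$ is a maximizer in (2). ∎

### Proof A.2: Corollary 1

The first claim is (3) at $0$. For a subgradient $\xi$ at $0$ and a unit vector $v$,

$$
\xi\cdot v\le m(v)-m(0)\le g\cdot v+\{1+\Gamma(1)\}q.
$$

Maximize $(\xi-g)\cdot v$ over $v$. ∎

### Proof A.3: Corollary 2

Put $v=g/|g|$. By (3), $m(x)<c$ when $|x|<t_-$, and $m(t_+v)\ge c$. This gives the range.

Consider $m(x)=\ell(x)+q\psi_t(v\cdot x)$. If $t$ is a maximizer in (2) for $r=t_-$, then $m(t_-v)=c$, so $d^*=t_-$.

If instead $t=t_+$, then $m(t_+v)=c$. On $\{v\cdot x<t_+\}$, the slope in direction $v$ is

$$
|g|-q\bar\Phi(t_+)/\varphi(t_+)\ge|g|-q/t_+>0.
$$

Hence $m<c$ on that half-space, and $d^*=t_+$. ∎

### Proof A.4: Proposition 1

The first claim follows from (5) and the intermediate value theorem on the convex set $x_0+tK$.

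For (6), change signs in the affine case if necessary, so that $f$ is convex and $f(x_0)<c$. Put $d=d(f)$ and $G(t)=\max_{v\in K}f(x_0+tv)$. Then $G$ is convex, $G(0)=c-\Delta_f$ and $G(d)=c$. So $G(t)-c$ is at most $\Delta_f(t/d-1)$ for $t\le d$, and at least that quantity for $t\ge d$.

If $t<d(1-W_r/\Delta_f)$, then $U\le G(t)+W_r<c$ on $x_0+tK$. If $t=d(1+W_r/\Delta_f)\le2d$, a maximizer has $L\ge G(t)-W_r\ge c$, while $U(x_0)<c$. ∎

### Proof A.5: Lemma 1

The construction is affine equivariant, so take $\mu=0$ and $\Sigma=I$. Only the case $\epsilon\le1$ needs proof.

For a pair, $\mathbb E(D^2\mid X,X')\le\{m(X)-m(X')\}^2+2$. Gaussian concentration bounds the $L^2$ norm of the right side by an absolute constant. By Cauchy–Schwarz, every function $\zeta$ of $(X,X')$ satisfies

$$
\mathbb E(D^2|\zeta|)\le C(\mathbb E\zeta^2)^{1/2}. \tag{A2}
$$

Consider one block. With probability at least $15/16$,

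$$
|\hat\mu|+\|\hat\Sigma-I\|\le C\sqrt{p/\nu}.
$$

For $A$ large, the right side is at most $1/2$. Condition on such $\hat\mu,\hat\Sigma$ and write $\Omega=\hat\Sigma^{-1}$, so that $\frac12I\preceq\Omega\preceq2I$. The conditional means are

$$
\mathbb E\hat g=\Omega g,\qquad
\mathbb E\hat q=\operatorname{Cov}\{Y,\hat\rho(X)^2\}=\operatorname{tr}(\Omega H)-2\hat\mu^\top\Omega g.
$$

Since $H\succeq0$, we have $q/2\le\operatorname{tr}(\Omega H)\le2q$. Since $|g|\le1$, both $|\Omega g-g|$ and $|\hat\mu^\top\Omega g|$ are at most $C\sqrt{p/\nu}$.

The fourth moments of $|X-X'|$ and of $\hat\rho(X)^2-\hat\rho(X')^2$ are at most $Cp^2$. For the latter, diagonalize $\Omega$ to obtain a sum of $p$ independent centered terms with bounded fourth moments. By (A2), the variance of $\hat q$ and the total variance of $\hat g$ are at most $Cp/\nu$. Also $\operatorname{Var}(\bar Y)\le2/\nu$.

None of these constants depends on $A$. Apply Chebyshev's inequality, use

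$$
\hat\ell(x)-\ell(x)=\bar Y-a+(\hat g-g)\cdot(x-\hat\mu)-g\cdot\hat\mu,
$$

and take $A$ large. With overall probability at least $7/8$, for all $x$,

$$
|\hat\ell-\ell|\le\epsilon(1+\hat\rho),\qquad q\le\bar q\le4(q+\epsilon),\qquad |x|\le1+2\hat\rho(x)\le5+4|x|.
$$

Call such a block good. By Theorem 1, its limits (7) contain $m$ and $\ell$, and on $B_r$ they are within $C_r(q+\epsilon)$ of $m$.

By Hoeffding's inequality, a strict majority of blocks is good except with probability $e^{-9S/32}\le\beta$. The medians then inherit these properties. Finally, for $A'$ large, $n'\ge A'p\log(e/\beta)$ gives $\epsilon\le1$ and $\epsilon\le C\sqrt{p\log(e/\beta)/n'}$. ∎

### Proof A.6: Theorem 2

An affine change of predictors rotates $\tilde X$ and the eigenvectors of $\hat H$ together. We may therefore take $\mu=0$ and $\Sigma=I$.

**Step 1: coverage.** Condition on the pilot and fix a window. Put $J=\hat V_j\tilde\Sigma^{-1/2}$ and

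$$
F(x)=|x|^2+|J(x-\tilde\mu)-b\mathbf i|^2/b^2.
$$

Given their number, the retained observations are independent, with predictor density proportional to $e^{-F/2}$. This is a Gaussian law $\pi$ with some mean $\mu_\pi$ and covariance

$$
\Sigma_\pi=(I+J^\top J/b^2)^{-1}\preceq I.
$$

The law of $Y$ given $X$ is unchanged, and $m$ is still 1-Lipschitz in the new Mahalanobis metric. The retained law therefore lies in $\mathcal M_p$. By (A1), its curvature coefficient is

$$
q_\pi=\mathbb E_\pi\{(X-\mu_\pi)\cdot\nabla m(X)\}. \tag{A3}
$$

The levels sum to at most $\alpha$. So, with probability at least $1-\alpha$, the conclusions of Lemma 1 hold for all the bands at once. This proves coverage. The band from the whole main sample proves (i) for $k=0$. From now on $k\ge1$.

**Step 2: the pilot.** We show that, for $N\ge N_0$, with probability at least $1-\alpha/2$,

$$
|\tilde\mu|+\|\tilde\Sigma^{-1/2}-I\|+\|\hat H-H\|\le CN^{-1/2}. \tag{A4}
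$$

The first two terms satisfy this bound with probability at least $1-\alpha/4$, by the Gaussian mean and covariance estimates. Condition on such values, and put $H_0=\tilde\Sigma^{1/2}\hat H\tilde\Sigma^{1/2}$.

For a unit vector $v$, the quantity $v^\top H_0v$ is an average of $\nu_0$ independent copies of $T(D)\zeta$, where

$$
\zeta=\tfrac12\left[\{v\cdot(X-\tilde\mu)\}^2-\{v\cdot(X'-\tilde\mu)\}^2\right].
$$

We have $\mathbb E(D\zeta)=v^\top Hv-2(v\cdot\tilde\mu)(v\cdot g)$. Since $|D-T(D)|\le D^2/\sqrt N$, inequality (A2) shows that the bias of $v^\top H_0v$ is at most $CN^{-1/2}$.

For integers $l\ge2$, we have $\|\zeta\|_{L^{2l}}\le Cl$. Hence (A2) also gives

$$
\mathbb E|T(D)\zeta|^l\le N^{(l-2)/2}\,\mathbb E(D^2|\zeta|^l)\le C^l\,l!\,N^{(l-2)/2}.
$$

By Bernstein's inequality in moment form (Boucheron, Lugosi, and Massart, 2013, Theorem 2.10), the average is within

$$
C\left(\sqrt{u/\nu_0}+\sqrt N\,u/\nu_0\right)
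$$

of its mean, except with probability $2e^{-u}$. Take $u=p\log9+\log(8/\alpha)$ and a $\frac14$-net of the unit sphere of size at most $9^p$. This gives $\|H_0-H\|\le CN^{-1/2}$. Since $\|H\|\le1$, (A4) follows.

Let $P=\hat V_k^\top\hat V_k$, and let $E$ be the row space of $J=\hat V_k\tilde\Sigma^{-1/2}$. Write $P_E$ and $P_{E^\perp}$ for the orthogonal projections. On (A4), $\|P_E-P\|\le CN^{-1/2}$, and the singular values of $J$ lie in $[\frac12,2]$. Because $P$ maximizes $\operatorname{tr}(P\hat H)$ among projections of rank $k$,

$$
\operatorname{tr}(P_{E^\perp}H)\le q_{>k}+CN^{-1/2}. \tag{A5}
$$

In case (ii), $H$ has rank $k$ and its range is the row space of $V$. Weyl's inequality gives $\|(I-P)\hat H\|\le\|\hat H-H\|$. Therefore

$$
\|P_{E^\perp}V^\top\|\le\|P_{E^\perp}H\|/\lambda\le CN^{-1/2}. \tag{A6}
$$

**Step 3: the relevant windows.** Fix a dyadic $b\in[N^{-1/(k+2)},1]$. For each $x\in B_r$, choose $\mathbf i\in\mathbb Z^k$ with $b\mathbf i$ nearest to $J(x-\tilde\mu)$. There are at most $Cb^{-k}$ such windows. Each has weight $w\ge\kappa b^{2k+1}\ge N^{-2}$ for $N\ge N_0$, so the algorithm uses it.

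For this window, $F(x)\le R^2:=r^2+k/4$. Moreover,

$$
F(x)=F(\mu_\pi)+|\Sigma_\pi^{-1/2}(x-\mu_\pi)|^2.
$$

Both terms are nonnegative. Thus $F(\mu_\pi)\le R^2$, and $x$ lies in the Mahalanobis ball of radius $R$ for $\pi$.

The law $\pi$ is a product over $E$ and $E^\perp$. It is standard Gaussian on $E^\perp$, and its covariance eigenvalues on $E$ lie in $[b^2/5,4b^2]$. The retention probability is therefore

$$
\omega=(\det\Sigma_\pi)^{1/2}e^{-F(\mu_\pi)/2}\ge\kappa b^k.
$$

By Chernoff's inequality, all these windows retain at least $\kappa nb^k$ observations, except with probability $Cb^{-k}e^{-\kappa nb^k}$. Since $nb^k\ge pN^{2/(k+2)}$, this probability is at most $\alpha/2$ for $N\ge N_0$. The sample-size condition of Lemma 1 then holds as well.

Combining the three events, with probability at least $1-2\alpha$ we have coverage and

$$
W_r\le C\left\{\max_\pi q_\pi+\sqrt{\frac{\log(e/b)}{Nb^k}}\right\}, \tag{A7}
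$$

where the maximum is over the relevant windows.

**Step 4: part (i).** Split (A3) into its components in $E$ and $E^\perp$. The first is at most $\mathbb E_\pi|P_E(X-\mu_\pi)|\le2b\sqrt k$.

The second equals $\mathbb E_\pi\chi(P_EX)$, where $\chi(y)\ge0$ is the curvature coefficient of the convex function $z\mapsto m(y+z)$ on $E^\perp$. The density of $\pi$ relative to the standard Gaussian law is at most $1/\omega$, and $\mathbb E\chi(P_EZ)=\operatorname{tr}(P_{E^\perp}H)$. By (A5),

$$
q_\pi\le C(b+b^{-k}\eta).
$$

Since $\log(e/b)\le b^{-k}$, the square root in (A7) is also at most $b^{-k}\eta$. Choose the least dyadic $b\ge\min\{1,\eta^{1/(k+1)}\}$. It is admissible because $\eta\ge N^{-1/2}$. This proves (i).

**Step 5: part (ii).** The affine term contributes nothing to (A3), and a constant vector may be subtracted from the gradient. Hence

$$
\begin{aligned}
q_\pi&=\mathbb E_\pi\big[V(X-\mu_\pi)\cdot\{\nabla f(VX)-\nabla f(V\mu_\pi)\}\big]\\
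&\le M\{\operatorname{tr}(V\Sigma_\pi V^\top)\}^{s/2}\\
&\le C(b^2+N^{-1})^{s/2}\le Cb^s,
\end{aligned}
$$

where we used $\Sigma_\pi\preceq4b^2P_E+P_{E^\perp}$ and (A6). In (A7), take the least dyadic $b\ge(\log N/N)^{1/(k+2s)}$. ∎

### Proof A.7: Theorem 3

If two data laws are within total variation $\alpha$, an honest procedure covers both of their parameter values with probability at least $1-3\alpha$ under either law. Adding a function $h$ to the response gives Kullback–Leibler divergence $n\,\mathbb Eh(Z)^2/2$.

**Part (i).** Take $h(x)=t(|x|/\sqrt p-1)$ with $t=\kappa N^{-1/2}\le\frac12$. Then $m_0+h$ is convex and 1-Lipschitz, and $h(0)=-t$. Also

$$
\mathbb Eh(Z)^2\le t^2\,\mathbb E(|Z|^2/p-1)^2=2t^2/p.
$$

Pinsker's inequality gives the claim for small $\kappa$.

**A localized perturbation.** Write $x=(y,z)\in\mathbb R^k\times\mathbb R^{p-k}$ and $\xi=|z|/\sqrt{p-k}-1$. Choose $b_0,\gamma>0$ so that the ball $|y-y_0|\le2b_0$ lies inside $\{|y|<r\}$ and $\nabla^2f\succeq\gamma I$ on it. For small $b$, put $t=\gamma b^2/2$. Choose $n_b\ge\kappa b^{-k/2}$ centers $y_j$ within $b_0$ of $y_0$, at mutual distances at least $\sqrt b$.

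Let $f_j^{\rm in}$ be the supremum of all supporting affine functions of $f$ at points within distance $b$ of $y_j$. Let $f_j^{\rm out}$ be the supremum of those at all other points. Then $f=\max(f_j^{\rm in},f_j^{\rm out})$. Define

$$
m_j(y,z)=\max\{f_j^{\rm out}(y),\ f_j^{\rm in}(y)+t\xi\},\qquad h_j=m_j-m_0.
$$

For $t\le\frac12$, the function $m_j$ is convex and 1-Lipschitz, and $|h_j|\le t|\xi|$.

Consider a supporting function at a point at distance $u_0>b$ from $y_j$. Let $G$ be the restriction of $f$ to the unit-speed ray from $y_j$ through that point, and let $\sigma$ be the supporting slope along the ray. At $y_j$, the supporting function lies below $f$ by

$$
\int_0^{u_0}\{\sigma-G'(u)\}\,du\ \ge\ \int_0^b\{G'(b)-G'(u)\}\,du\ \ge\ t.
$$

Since $\xi=-1$ at $z=0$, it follows that

$$
h_j(y_j,0)=-t. \tag{A8}
$$

Next put $\rho_j=\min(|y-y_j|,b_0)$ and suppose $\rho_j>b$. Then $f_j^{\rm out}(y)=f(y)$. Every segment from the ball of radius $b$ about $y_j$ to $y$ begins with a piece of length $\rho_j-b$ on which $\nabla^2f\succeq\gamma I$. Along the segment, the gap between $f$ and its initial tangent is nondecreasing. Therefore $f(y)-f_j^{\rm in}(y)\ge t(\rho_j/b-1)^2$. We conclude that

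$$
h_j(y,z)\ne0\quad\Longrightarrow\quad\rho_j\le b\,(1+\sqrt{|\xi|}). \tag{A9}
$$

**Likelihood calculation.** Let $\Lambda_j$ be the likelihood ratio of $m_j$ to $m_0$. Gaussian errors give

$$
\mathbb E_0(\Lambda_j\Lambda_l)=(\mathbb E\,e^{h_jh_l})^n,\qquad
e^{h_jh_l}-1\le t^2\xi^2e^{t^2\xi^2}\mathbf 1\{h_jh_l\ne0\}.
$$

The variable $\sqrt{p-k}\,|\xi|$ exceeds $u+1$ with probability at most $2e^{-u^2/2}$. Also $p-k\ge p/(k+1)$. Thus, for $t\le\frac12$,

$$
\mathbb E\left\{\xi^2e^{t^2\xi^2}(1+\sqrt{|\xi|})^{2k+2}\right\}\le C/p.
$$

Under the design, $y$ is independent of $\xi$. By (A9), $\Pr(h_j\ne0\mid\xi)\le Cb^k(1+\sqrt{|\xi|})^k$.

If $j\ne l$ and $b$ is small, one of $\rho_j,\rho_l$ is at least $\sqrt b/2$. So (A9) also gives

$$
\mathbf 1\{h_jh_l\ne0\}\le\{2\sqrt b\,(1+\sqrt{|\xi|})\}^{2k+2}.
$$

Since $t^2=\gamma^2b^4/4$, these bounds yield

$$
\mathbb E_0\Lambda_j^2\le e^{CNb^{k+4}},\qquad
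\mathbb E_0(\Lambda_j\Lambda_l)\le e^{CNb^{k+5}}\quad(j\ne l). \tag{A10}
$$

**Part (ii).** Take $b^{k+4}=\kappa'\log N/N$. By (A10), the chi-square divergence of the uniform mixture of the alternatives from the null law is at most

$$
n_b^{-1}N^{C\kappa'}+e^{C\kappa'b\log N}-1.
$$

For small $\kappa'$, this tends to zero as $N\to\infty$, uniformly in $p$. The total variation distance is therefore at most $\alpha$ for $N\ge N_0$.

Consider the event that $L(y_j,0)\le m_0(y_j,0)-t$ for some $j$. By honesty and (A8), it has probability at least $1-\alpha$ under the mixture, and hence at least $1-2\alpha$ under $m_0$. Intersecting it with coverage of $m_0$ gives $W_r\ge t$.

**Part (iii).** Use the single center $y_1=d^*e_1$ and $b^{k+4}=\kappa'/N$. By (A10), the total variation distance is at most $\alpha$ for small $\kappa'$.

We have $m_1(0)\le m_0(0)<c$ and $m_1(d^*e_1)=c-t$. Convexity excludes a crossing of $m_1$ on $[0,d^*]$, and the Lipschitz bound excludes one before $d^*+t$. The two thresholds thus differ by at least $t$. ∎

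### Proof A.8: Theorem 4

The chi-square Chernoff bound gives

$$
\Pr(|Z|<\sqrt p/2)\le(e^{3/4}/4)^{p/2}\le2^{-0.45p}. \tag{A11}
$$

**Part (i).** For $i\ne j$,

$$
\Pr(X_i\cdot X_j>|X_i|^2)=\mathbb E\,\bar\Phi(|Z|)\le2^{-p/2-1}.
$$

So, except with probability $2^{1-p/10}$, all $|X_i|\ge\sqrt p/2$ and all $X_i\cdot X_j\le|X_i|^2$. Fix such a design and put

$$
h(x)=\frac{\sqrt p}{4}\left(\max_i\frac{x\cdot X_i}{|X_i|^2}-1\right).
$$

This function is convex and $\frac12$-Lipschitz. It vanishes at every design point, and $h(0)=-\sqrt p/4$. The true response $m_0$ and the response $m_0+h$ give the same conditional data law. The band covers both with conditional probability at least $1-2\alpha$.

**Part (ii).** Compare $m_0$ with $m_0+\frac12(\sqrt p/2-|x|)_+$. By (A11), the data laws are within total variation $n2^{-0.45p}\le2^{-p/4}$.

**Part (iii).** Write $x=(y,z)\in\mathbb R^k\times\mathbb R^{p-k}$ and $\sigma=|z|/\sqrt{p-k}$, with $|y|=0$ if $k=0$. Take

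$$
m_0=\max(|y|,\theta\sigma),\qquad m_1=\max(m_0,\theta/2).
$$

Both are convex and 1-Lipschitz, and they differ by $\theta/2$ at the origin. They agree unless $\sigma<\frac12$. By (A11) in dimension $p-k$, the data laws are within total variation $n2^{-0.45(p-k)}\le2^{-0.16p}$.

Finally, $q_{>k}$ is at most the trace of the $z$-block of $H$. By (A1), that trace equals

$$
\mathbb E\big[\theta\sigma\,\mathbf 1\{|y|<\theta\sigma\}\big]\le C_k\theta^{k+1}.\qquad ∎
$$

### Proof A.9: Theorem 5

**Part (i).** On the event of Lemma 1, Proposition 1 places both $d^*$ and $d_1^*$ in $[\underline d,\overline d]$. On that event, (9) forces both to be positive and finite, with $|\Theta|<\delta$.

**Part (ii).** Since $|g|\le1$, we have $\Delta\le2r$. For $C$ large, the stated sample size therefore meets the requirement of Lemma 1. For $C$ large and $\kappa$ small, (8) gives $W_r<\Delta\tanh(\delta/2)$. Apply (6) with $f=\ell$ to obtain

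$$
\frac{\overline d}{\underline d}\le\frac{1+W_r/\Delta}{1-W_r/\Delta}<e^\delta.
$$

**Part (iii).** Take $\delta_0\le\log2$, and put $\tau=e^\delta d_1^*\le r$ and $t=(e^\delta-1)\Delta$. Note that $\Delta\le r/4$.

If $\mathbb E|Z|\ge2r$, let $h(x)=2t(|x|/\mathbb E|Z|-1)$. Then $h\le-t$ on $B_r$, so $\ell+h<c$ on $\{|x|<\tau\}$. Since $\operatorname{Var}|Z|\le1$, we have $\mathbb Eh^2\le Ct^2/p$.

Otherwise $p$ is bounded in terms of $r$. Let $h(x)=t\psi_\tau(x\cdot g/|g|)$. By Proof A.3, $d(\ell+h)=\tau$. Also $\mathbb Eh^2\le t^2/\varphi(r)^2\le Ct^2/p$.

In both cases $h$ is convex and has zero linear fit. It is $\frac12$-Lipschitz if $\delta_0$ is small. Thus $\ell+h$ belongs to the model, has linear fit $\ell$, and has $\Theta\ge\delta$. A test with the stated level and power separates the two laws, so Pinsker's inequality gives

$$
(1-2\alpha)^2\le\frac n4\,\mathbb Eh^2\le\frac{Cn(\delta\Delta)^2}{p}.\qquad ∎
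$$
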